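# WHEN EDGES BETWEEN SUBTEAMS TRAP CORRELATED POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cooperative multi-agent reinforcement learning, a Bayesian network policy lets each agent react to the actions of its parents in a directed acyclic graph (DAG). Existing optimality guarantees for log barrier policy gradient on such policies require fully connected subteams with no edges between them. We ask whether additional edges can do harm, and show that they can. A single edge can create a local maximum that stays suboptimal as the regularization vanishes, even when every agent has a dominant action. For three or more actions per agent, we determine exactly which DAGs retain the guarantee. We also give a three-state game in which adding a star of edges raises the running time from polynomial to exponential in the number of agents, for every regularization strength. Agent-specific barrier weights remove the traps, but they must in general be exponentially far apart.

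## 1 INTRODUCTION

Cooperating agents that choose their actions independently can settle on poor equilibria. Bayesian network (BN) policies address this by letting agents condition on one another's actions along a DAG. Chen et al. (2026) study games whose rewards and transitions decompose over a partition of the agents. They give a near-optimality guarantee for log barrier policy gradient when each part is fully connected and no edge joins two parts.

The second requirement is surprising. An extra edge enlarges the policy class, and its recipient is free to ignore it. Chen et al. describe the requirement as a need of their proof and expect additional edges to make optimization easier. We therefore ask: *which edges can be added between subteams without losing the guarantee?*

The answer turns on how agents behave after rare events. If a parent seldom plays some action, the barrier keeps its children's responses to that action noisy. The noise makes the action look bad, so it remains rare. The parent's own barrier pushes the other way, but both effects scale with the regularization strength. Which one wins is decided by the graph and the action counts. Our contributions are as follows:

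- We begin with a counting condition under which an additive game has a suboptimal local maximum for every small regularization strength (Lemma 1).
- Our main result characterizes the safe DAGs when agents have at least three actions. Each part must be fully connected, and neighborhoods must be nested along every edge (Theorems 1 and 2). The positive half also improves the known bound for disjoint subteams.
- We show that the algorithm enters such a trap from its standard initialization, and stays there for exponential time or forever (Theorem 3).
- We give barrier weights that restore the guarantee in exactly decomposed games, whatever edges are added. Their exponential spread cannot be avoided (Theorem 4).

## 2 RELATED WORK

**Correlated policies on DAGs.** Chen & Zhang (2023) analyze the asymptotics of unregularized BN policy gradient. They obtain optimality on the complete DAG, assuming that all parent actions keep positive probability. Chen et al. (2026), the closest work, add the log barrier and treat disjoint subteams. Ding et al. (2025) give a graph condition under which optimality in every context implies global optimality, in the spirit of soluble influence diagrams (Lauritzen & Nilsson, 2001). Our positive results use the same backward elimination. In additive games, lines and stars satisfy the condition of Ding et al., yet we show that they trap log barrier policy gradient.

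**Failures of policy gradient.** Suboptimal local optima are known for product policies and other restricted classes (Ye et al., 2023; Zhang et al., 2026; DeWeese & Qu, 2026). In our examples the restricted class succeeds and the larger class fails. Li et al. (2021) prove that unregularized softmax policy gradient can take exponential time. With full state coverage, the log barrier gives a single agent a polynomial rate (Agarwal et al., 2021). Our lower bound holds despite both the barrier and full state coverage.

**Related phenomena.** Extra information can hurt selfish users of a routing network (Acemoglu et al., 2018), whereas our agents share one objective. Our trap condition resembles the threshold at which a Dirichlet prior empties the surplus components of a mixture (Rousseau & Mengersen, 2011). The undirected graphs underlying our nested DAGs are the trivially perfect graphs (Golumbic, 1978).

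## 3 PRELIMINARIES

We consider a finite cooperative Markov game (MG) with agents $\mathcal N=\{1,\dots,N\}$, states $\mathcal S$ and action sets $\mathcal A^i$ of sizes $q_i$. It has transitions $P$, a shared reward $r\in[0,1]$, a discount $\gamma\in[0,1)$ and an initial distribution $\mu$ of full support. Define

$$d^\pi(s)=\sum_{t\ge0}\gamma^t\Pr{}^\pi(s_t=s),\qquad M=\max_{\pi,\pi'}\|d^\pi/d^{\pi'}\|_\infty,\qquad \mathrm{subopt}(\pi)=V_*(\mu)-V_\pi(\mu).$$

A *one-step* game has one state and $\gamma=0$. It is *additive* if $r(a)=\sum_i r^i(a^i)$.

In a DAG $G$ on $\mathcal N$, agent $i$ has parents $\mathcal P^i$ and children $\mathrm{Ch}(i)$. It is a *source* if it has no parents. Put $\mathcal P^i_+=\mathcal P^i\cup\{i\}$ and $B_i=|\mathcal A^{\mathcal P^i_+}|$. A *context* of $i$ is a joint action $y\in\mathcal A^{\mathcal P^i}$ of its parents. The BN policy $\pi_\theta$ is the product of the local policies $\pi^i(b|s,y)\propto\exp\theta^i(s,y,b)$.

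Given barrier weights $\lambda_i$, the objective and the update are

$$L(\theta)=V_\theta(\mu)+\sum_i\frac{\lambda_i}{|\mathcal S|B_i}\sum_{s,y,b}\log\big(q_i\,\pi^i(b|s,y)\big),\qquad \theta_{t+1}=\theta_t+\eta\nabla L(\theta_t).\tag{1}$$

When all weights equal $\lambda$, this is the objective $L_\lambda$ of Chen et al. (2026). Their Lemma 4 bounds the smoothness term by term, and shows that $L$ is $\beta$-smooth with $\beta=8N/(1-\gamma)^3+2N\max_i\lambda_i/|\mathcal S|$. For $\theta_0=0$ and $\eta=1/\beta$, the standard ascent bound gives

$$\min_{t<T}\|\nabla L(\theta_t)\|_2^2\le\frac{2\beta}{(1-\gamma)T}.\tag{2}$$

**Definition 1** (Subteams and decomposition; Chen et al., 2026). *A subteam is a set of pairwise adjacent agents. A partition $\{\mathcal C_k\}_{k=1}^K$ of $\mathcal N$ decomposes the MG with errors $(\epsilon_P,\epsilon_r)$ if, for some real-valued functions $P^k$ and $r^k$,*

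$$\Big|P(s'|s,a)-\sum_kP^k(s'|s,a^{\mathcal C_k})\Big|\le\epsilon_P,\qquad \Big|r(s,a)-\sum_kr^k(s,a^{\mathcal C_k})\Big|\le\epsilon_r$$

*for all $s,a,s'$. The decomposition is exact if both errors are zero.*

By the Bellman equation, each $Q_\theta(s,\cdot)$ is then uniformly within

$$\epsilon_Q:=\epsilon_r+\gamma|\mathcal S|\epsilon_P/(1-\gamma)$$

of a sum $\sum_kQ^k(a^{\mathcal C_k})$.

**Shorthand notations.** Fix $\theta$ and $s$, and write $V=V_\theta(s)$ and $d=d^{\pi_\theta}$. For $U\subseteq\mathcal N$, let $p(a^U)$ be the marginal of $\pi_\theta(\cdot|s)$. Put $u(a^U)=1/|\mathcal A^U|$ and $Q(a^U)=\mathbb E[Q_\theta(s,a)\mid a^U]$. The policy gradient theorem gives

$$\frac{\partial L}{\partial\theta^i(s,y,b)}=d(s)\,p(y,b)\big[Q(y,b)-Q(y)\big]+\frac{\lambda_i}{|\mathcal S|}\big[u(y,b)-u(y)\pi^i(b|s,y)\big].\tag{3}$$

## 4 WARM-UP: TRAPS IN ADDITIVE GAMES

An additive game is exactly decomposed by every partition and needs no coordination. Any trap in it is therefore caused by the edges.

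**Lemma 1** (Proof in A.2). *Fix $G$, the action sets and numbers $\omega_i>0$, and let $\lambda_i=\lambda\omega_i$. Suppose some agent $j$ with $q_j\ge2$ satisfies*

$$\sum_{k\in\mathrm{Ch}(j)}(q_k-1)\frac{\omega_k}{B_k}>\frac{\omega_j}{B_j}.\tag{4}$$

*Then there are constants $c,\lambda_0>0$ and an additive one-step game, in which every agent has a strictly dominant action, with the following property. For every $\lambda\in(0,\lambda_0]$, the objective $L$ has a local maximum with suboptimality at least $c$. Gradient ascent with $\eta\le1/\beta$, started near this maximum, has suboptimality at least $c$ at every iterate.*

To interpret (4), suppose $j$ plays its best action with probability $\xi$, where $\lambda\ll\xi\ll1$. Its barrier adds about $\lambda\omega_j/(B_j\xi)$ to the marginal value of that action. The children's errors after the action subtract about $\lambda/\xi$ times the left side of (4). When (4) holds, the net effect is negative, and for small $\xi$ it can outweigh the action's true advantage.

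With equal weights and $q$ actions per agent, (4) holds in each of these cases:

- The line $1\to2\to\cdots\to N$, with $N\ge3$ and $q\ge3$.
- A star directed away from its center, with at least three leaves and $q\ge2$.
- Disjoint subteams plus **one edge**, running from the last agent of a subteam of size at least three to the first agent of another subteam, with $q\ge2$.

## 5 WHICH DAGS PRESERVE NEAR-OPTIMALITY

Some edges between subteams must be harmless, since adding all of them produces a single subteam. The following condition marks the boundary.

**Definition 2** (Nested DAG). *A DAG is nested if, for every edge $j\to k$, each neighbor of $j$ other than $k$ is also a neighbor of $k$.*

Equivalently, the DAG has no induced fork $l\leftarrow j\to k$ and no induced path $l\to j\to k$. Disjoint subteams are nested. They remain nested if the last agent of one subteam also observes all members of several others. In contrast, a single edge between two subteams of size at least two always violates the definition.

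Let $J$ be the number of sources, $n=\max_i|\mathcal P^i_+|$ and $B=\max_iB_i$. A subteam contains at most one source, so $J\le K$ for any partition into $K$ subteams.

**Theorem 1** (Proof in A.3). *Suppose $G$ is nested, each $\mathcal C_k$ is a subteam, and $\{\mathcal C_k\}$ decomposes the MG with errors $(\epsilon_P,\epsilon_r)$. If $\lambda>0$ and $\|\nabla L_\lambda(\theta)\|_\infty\le\lambda/(nB|\mathcal S|)$, then*

$$\mathrm{subopt}(\pi_\theta)\le J\lambda M+\frac{2J\epsilon_Q}{1-\gamma}.\tag{5}$$

*Consequently, updates (1) with $\theta_0=0$, $\lambda=\epsilon/(JM)$ and $\eta=1/\beta$ satisfy $\min_{t<T}\mathrm{subopt}(\pi_{\theta_t})\le\epsilon+2J\epsilon_Q/(1-\gamma)$ whenever*

$$T\ge\frac{2\beta\,(nBJM|\mathcal S|)^2}{(1-\gamma)\epsilon^2}.$$

For disjoint subteams, $J=K$ and the second term of (5) equals that of Chen et al. (2026). The first term replaces their factor $2\sum_k(2^{|\mathcal C_k|}-1)$ by $K$. Our iteration bound involves $B$ in place of the size of the full joint action space.

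We do not rely on their Lemma 3. Its proof derives $\pi^i(b|s,y)\ge1/(2q_i)$ for actions of nonnegative advantage and then applies this bound to all parent actions. That step omits the rare contexts responsible for Lemma 1. Theorem 1 supplies an independent proof for disjoint subteams, with a different gradient threshold.

For the converse, fix the action sets. Call $G$ *safe* for a partition if, in every MG that the partition decomposes exactly, the worst suboptimality of a stationary point of $L_\lambda$ tends to zero as $\lambda\downarrow0$.

**Theorem 2** (Proof in A.4). *Suppose every agent has at least three actions. Then $G$ is safe for $\{\mathcal C_k\}$ if and only if each $\mathcal C_k$ is a subteam and $G$ is nested. If $G$ is not nested, safety fails already in an additive one-step game.*

Safety is thus not monotone in the edge set. For the partition into singletons, the empty and complete DAGs are safe, while the line on $N\ge3$ agents is not.

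**Proof sketch.** Theorem 1 has three steps. *1) An invariant for rare actions.* Up to decomposition error, the loss that later agents cause after a partial joint action is at most a fixed multiple of $u/p$. *2) Eliminating an agent.* By (3), the agent's barrier cancels this loss and leaves a bound of the same form on its context. *3) Splitting.* In a nested DAG, the parents of an agent fall into independent groups, and the last member of each group observes the rest of it. The invariant passes to each group, and each source finally contributes one term to (5). For Theorem 2, every induced fork or path satisfies (4) on its own, and its stationary points extend to $G$.

## 6 RUNNING TIME AND BARRIER WEIGHTS

### 6.1 EXPONENTIAL SLOWDOWN FROM THE UNIFORM POLICY

One might hope that the standard initialization avoids these traps, or that tuning $\lambda$ does. The next result rules out both.

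**Theorem 3** (Proof in A.5). *There is an absolute constant $c>0$ such that the following holds for all large $N$. There is an MG with $N$ agents, two actions per agent, three states, uniform $\mu$ and $\gamma=1/2$, exactly decomposed by singletons, on which gradient ascent on $L_\lambda$ from $\theta_0=0$ behaves as follows.*

*(i) With no edges, the parameters of Theorem 1 produce an $\epsilon$-optimal iterate within $O(N^3/\epsilon^2)$ steps, for each $\epsilon\in(0,1]$.*

*(ii) With the edges $1\to i$ for $i=2,\dots,N$, every $\lambda\ge0$ and every $0<\eta\le1/\beta$ give $\mathrm{subopt}(\pi_{\theta_t})\ge c$ for all $t\le e^{cN}$. If $\lambda\ge e^{-cN}$, this holds for all $t$.*

In this game, agent 1 initially prefers an action with an immediate reward. By the time its other action would pay off, the remaining agents have learned to act well only after the first one. Without the edges, what they learn applies to both actions.

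### 6.2 GRADED WEIGHTS

Condition (4) suggests giving parents stronger barriers than their children. This works for arbitrary additional edges.

**Theorem 4** (Proof in A.6). *(i) Let $G$ be any DAG, and suppose a partition into subteams decomposes the MG exactly. Suppose the weights are positive and, for every $j$,*

$$\lambda_j\ge2B_j\sum_{k\in\mathrm{Ch}(j)}\lambda_k,\qquad \|\nabla_{\theta^j}L(\theta)\|_\infty\le\frac{\lambda_j}{2|\mathcal S|B_j}.\tag{6}$$

*Then $\mathrm{subopt}(\pi_\theta)\le M\sum_{j\text{ a source}}\lambda_j$.*

*(ii) On the line with $N\ge3$ agents and $q\ge3$ actions each, the conclusion of Lemma 1 holds for every weight profile with $\omega_2/\omega_N<(q-1)^{N-2}$.*

Let $\Delta\ge1$ bound the out-degrees, and let $h(i)$ be the length of the longest path ending at $i$. The weights $\lambda_i=\lambda(2B\Delta)^{-h(i)}$ satisfy the first condition in (6). By (2), they restore a polynomial running time on the star of Theorem 3. Part (ii) shows that an exponential dependence of the weights on depth is necessary.

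## 7 CONCLUSION

Edges between subteams can create traps for log barrier policy gradient and can slow it exponentially. With at least three actions per agent, the stationary-point guarantee extends to exactly the nested DAGs. Graded weights recover it on the others when the decomposition is exact.

Three limitations remain. We do not classify the safe DAGs for binary actions. The stationary points in Theorem 2 need not be local maxima, which we establish only under (4). Finally, Theorem 3 concerns a constant $\lambda$ and does not cover annealing schedules.

## REFERENCES

D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar. Informational Braess' paradox: The effect of information on traffic congestion. *Operations Research*, 2018.

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

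D. Chen and Q. Zhang. Context-aware Bayesian network actor-critic methods for cooperative multi-agent reinforcement learning. *ICML*, 2023.

D. Chen, J. Ye, Z. Zhang, X. Kuang, X. Shen, O. Ozer, C. Zhang, and Q. Zhang. Correlated policy optimization in multi-agent subteams. 2026.

A. DeWeese and G. Qu. Revisiting policy gradients for restricted policy classes: Escaping myopic local optima with $k$-step policy gradients. arXiv:2605.10909, 2026.

J. Ding, J. Tang, and G. Jing. Action dependency graphs for globally optimal coordinated reinforcement learning. arXiv:2506.00797, 2025.

M. C. Golumbic. Trivially perfect graphs. *Discrete Mathematics*, 1978.

S. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 2001.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

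J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *JRSS B*, 2011.

J. Ye et al. Towards global optimality in cooperative MARL with the transformation and distillation framework. arXiv:2207.11143, 2023.

Y. Zhang, Y. Murthy, L. Shi, and A. Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

# A PROOFS

## A.1 TWO BASIC BOUNDS

Fix $s$ and put $\kappa_i=\lambda_i/(|\mathcal S|d(s))$. If the derivative in (3) is at most $\zeta d(s)$, then

$$p(y,b)\big[Q(y,b)-Q(y)\big]\le\kappa_iu(y)\pi^i(b|s,y)-\kappa_iu(y,b)+\zeta.\tag{7}$$

Next, suppose $\max_aQ_\theta(s,a)-V_\theta(s)\le\alpha/(|\mathcal S|d(s))+\alpha'$ for all $s$, where $\alpha,\alpha'\ge0$. For an optimal policy $\pi_*$, the performance difference lemma gives

$$\mathrm{subopt}(\pi_\theta)\le\sum_sd^{\pi_*}(s)\Big[\max_aQ_\theta(s,a)-V_\theta(s)\Big]\le\alpha M+\frac{\alpha'}{1-\gamma}.\tag{8}$$

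## A.2 PROOF OF LEMMA 1

*Proof.* Number the agents in topological order and label their actions $0,1,\dots$. For a $\delta\in(0,1/2]$ chosen below, let

$$r(a)=\delta\,\mathbf 1\{a^j=1\}-\mathbf 1\{a^j\notin\{0,1\}\}-\sum_{i\ne j}\mathbf 1\{a^i\ne0\}.$$

Passing to $(r+N)/(N+1)\in[0,1]$ only rescales $\lambda$ and $c$, so we work with $r$. Put

$$c_i=\frac{\omega_i}{B_i},\qquad W_0=\sum_i(q_i-1)c_i,\qquad W_1=\sum_{k\in\mathrm{Ch}(j)}(q_k-1)c_k.$$

Condition (4) says that $W_1>c_j$. Up to an additive constant, $L/\lambda$ equals

$$\Phi=\mathbb E[r]/\lambda+\sum_ic_i\sum_{y,b}\log\pi^i(b|y).$$

Let $\mathbf 0$ be the all-zero joint action. Let $\mathbf e$ be the optimal one, which differs only in $a^j=1$. We use the same symbols for the contexts they induce. Put $\xi=\pi^j(1|\mathbf 0)$ and $\nu=\Pr(a\notin\{\mathbf 0,\mathbf e\})>0$. Since $p(\mathbf e)\le\xi$ and $r\le-1/2$ outside $\{\mathbf 0,\mathbf e\}$,

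$$\mathbb E[r]\le\delta\xi-\nu/2.\tag{9}$$

**Bounds on error probabilities.** Suppose $\xi\le1/5$ and $b\ne0$. We claim that

$$\pi^i(b|\mathbf 0)\le4\nu\ \text{ for }(i,b)\ne(j,1),\qquad \pi^k(b|\mathbf e)\le4\nu/\xi\ \text{ for }k\in\mathrm{Ch}(j).\tag{10}$$

The first bound is trivial if $\nu\ge1/4$. Otherwise $p(\mathbf 0)\ge1-\xi-\nu>1/4$. The event that all agents before $i$ play $0$ and $i$ plays $b$ shows that $\nu\ge p(\mathbf 0)\pi^i(b|\mathbf 0)$.

The second bound is trivial if $\nu\ge\xi/4$. Otherwise $p(\mathbf 0)\ge3/4$. The event that all agents before $j$ play $0$ and $j$ plays $1$ has probability at least $p(\mathbf 0)\xi$ and at most $p(\mathbf e)+\nu$. Hence $p(\mathbf e)\ge\xi/2$. The event that all agents before $k$ follow $\mathbf e$ and $k$ plays $b$ then gives $\nu\ge p(\mathbf e)\pi^k(b|\mathbf e)$. This proves (10).

**An upper bound when $\xi=C\lambda$.** Let $C\ge2$ and $\xi=C\lambda\le1/5$, and write $\nu=t\lambda$. All logarithms in $\Phi$ are nonpositive. Keeping only those of $\xi$ and of the probabilities in (10), we obtain

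$$\begin{aligned}\Phi&\le\delta C-t/2+(W_0-c_j)\log(4t\lambda)+c_j\log(C\lambda)+W_1\log(4t/C)\\&\le W_0\log\lambda+\delta C-(W_1-c_j)\log C+K_1.\end{aligned}$$

Here $K_1=\max_{t>0}\{(W_0-c_j+W_1)\log(4t)-t/2\}$ is finite.

**A better policy with $\xi=\lambda$.** Let $\lambda\le1/\max_iq_i$. Let each agent play each nonzero action with probability $\lambda$ in context $\mathbf 0$, and play uniformly in all other contexts. Then $\Pr(a\ne\mathbf 0)\le\lambda\sum_iq_i$, and every remaining probability of agent $i$ is at least $1/q_i$. Therefore

$$\Phi\ge W_0\log\lambda-K_2,\qquad K_2=N\sum_iq_i+\sum_i\omega_i\log q_i.$$

**The local maximum.** Neither $K_1$ nor $K_2$ depends on $C$, $\delta$ or $\lambda$. Choose $C\ge2$ with $(W_1-c_j)\log C>K_1+K_2+1$, and set $\delta=1/C$. For all small $\lambda$, the policy just constructed has a value strictly above the supremum of $\Phi$ on $\{\xi=C\lambda\}$.

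Since $\Phi\to-\infty$ when any action probability tends to zero, $\Phi$ attains its maximum over $\{\xi\le C\lambda\}$ at a policy of full support. This policy has $\xi<C\lambda$, so it is a local maximum. By (9), every policy with $\xi\le C\lambda$ has suboptimality at least $4\delta/5$.

Finally, for $\eta\le1/\beta$, smoothness gives $L\ge L(\theta_t)$ on the whole segment from $\theta_t$ to $\theta_{t+1}$. Iterates started near the maximum therefore never cross $\{\xi=C\lambda\}$. $\square$

## A.3 PROOF OF THEOREM 1

Call a set of agents *closed* if it contains the parents of all its members.

**Lemma 2.** *In a nested DAG, the sets $\mathcal P^i$ and $\mathcal P^i_+$ are closed. Every nonempty closed set $U$ is a disjoint union of sets of the form $\mathcal P^i_+$ with no edges between them.*

*Proof.* If $l\to j\to k$, then $l$ and $k$ are adjacent, and acyclicity forces $l\to k$. So $G$ is transitive, which gives the first claim. If $\mathcal P^i_+$ and $\mathcal P^k_+$ intersect and $i\ne k$, then $i$ and $k$ are adjacent by Definition 2. By transitivity, one set contains the other. The maximal sets among $\{\mathcal P^i_+:i\in U\}$ therefore partition $U$. Each edge $j\to k$ lies inside $\mathcal P^k_+$, and hence inside one part. $\square$

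*Proof of Theorem 1.* Fix $s$. Put $\kappa=\lambda/(|\mathcal S|d(s))$ and $\zeta=\kappa/(nB)$, so that (7) holds with $\kappa_i=\kappa$. Call a function $F$ on $\mathcal A^U$ *separable* if $F=\sum_kF_k(a^{U\cap\mathcal C_k})$. Its *residual* is $\rho(a^U)=F(a^U)-Q(a^U)$.

**Splitting.** Let $U$ be nonempty and closed, with parts $U_1,\dots,U_\ell$ from Lemma 2. Let $F$ be separable on $\mathcal A^U$, with residual $\rho\ge0$.

The actions of different parts are independent. Each $U\cap\mathcal C_k$ is pairwise adjacent, so it lies in one part. Thus $F=\sum_hf_h(a^{U_h})$ with each $f_h$ separable. The function $\bar F_h=\mathbb E[F\mid a^{U_h}]$ equals $f_h$ plus a constant, so it is separable. Its residual is $\mathbb E[\rho\mid a^{U_h}]$. Since $V=\mathbb EF-\mathbb E\rho$,

$$\sum_{h=1}^{\ell}(\max\bar F_h-V)=\max F-\mathbb EF+\ell\,\mathbb E\rho\ \ge\ \max F-V.\tag{11}$$

**Elimination.** We prove the following claim by induction on $|U|$. Let $U=\mathcal P^i_+$, and let $F$ be separable on $\mathcal A^U$ with residual $\rho\ge0$. Suppose that

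$$p(a^U)\big(\rho(a^U)-2\epsilon_Q\big)\le\kappa u(a^U)-|U|\zeta\quad\text{for all }a^U.\tag{12}$$

Then $\max F-V\le J(U)(\kappa+2\epsilon_Q)$, where $J(U)$ is the number of sources in $U$.

Define $F'(y)=\max_bF(y,b)$ on the contexts of $i$. It is separable, because only one summand of $F$ involves $a^i$. Its residual satisfies $\rho'(y)\ge\mathbb E[\rho\mid y]\ge0$. If $b$ attains the maximum at $y$, then

$$\rho'(y)=\rho(y,b)+Q(y,b)-Q(y).$$

Adding (7) and (12) cancels the term $\kappa u(y,b)$ and leaves

$$p(y,b)\big(\rho'(y)-2\epsilon_Q\big)\le\kappa u(y)\pi^i(b|s,y)-|\mathcal P^i|\zeta.$$

Dividing by $\pi^i(b|s,y)\in(0,1]$ gives

$$p(y)\big(\rho'(y)-2\epsilon_Q\big)\le\kappa u(y)-|\mathcal P^i|\zeta.\tag{13}$$

If $i$ is a source, (13) reads $\max F-V\le\kappa+2\epsilon_Q$, as claimed.

Otherwise, split $F'$ over the parts $U_h$ of $\mathcal P^i$. Sum (13) over all $y$ that extend a given $a^{U_h}$. The sum has at least one term and $|U_h|\le|\mathcal P^i|$, so the residual $\mathbb E[\rho'\mid a^{U_h}]$ satisfies (12). We have $\max F'=\max F$ and $\sum_hJ(U_h)=J(U)$. The induction hypothesis and (11) now prove the claim.

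**The suboptimality bound.** Take $F=\sum_kQ^k+\epsilon_Q$ on the full joint action space. Its residual lies in $[0,2\epsilon_Q]$. Split $F$ over the parts of $\mathcal N$. On each part, the left side of (12) is nonpositive and the right side is at least $\kappa/B-n\zeta=0$. Hence

$$\max_aQ(a)-V\le\max F-V\le J(\kappa+2\epsilon_Q).$$

Now (8) gives (5), and (2) gives the iteration bound. $\square$

## A.4 PROOF OF THEOREM 2

*Proof.* Sufficiency follows from Theorem 1 with $\epsilon_Q=0$. For necessity, we first show that stationary points extend from induced subgraphs.

**Extension.** Consider a one-step game on $U\subseteq\mathcal N$ and a stationary point of $L_\lambda$ for the DAG induced on $U$. Keep the same reward on $\mathcal N$. Let agents outside $U$ play uniformly in every context, and let agents in $U$ ignore their parents outside $U$.

The action of each outside agent is then independent of all other actions and does not affect the reward. Both terms of (3) vanish for that agent. For $i\in U$, both $p(y)$ and $u(y)$ are multiplied by $1/|\mathcal A^{\mathcal P^i\setminus U}|$, and the advantages are unchanged. The extended policy is therefore stationary, with the same suboptimality.

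**A part that is not a subteam.** Suppose distinct agents $i,j\in\mathcal C_k$ are nonadjacent. Let $\chi(0)=1$, $\chi(1)=-1$ and $\chi=0$ on other actions. The reward $r=(1+\chi(a^i)\chi(a^j))/2$ is exactly decomposed by the partition. The uniform policy on $U=\{i,j\}$ is stationary for every $\lambda$ and has suboptimality $1/2$. Its extension shows that $G$ is unsafe.

**A DAG that is not nested.** Choose an edge $j\to k$ and a neighbor $l\ne k$ of $j$ that is not adjacent to $k$. Consider the DAG induced on $U=\{j,k,l\}$, with equal weights. For the fork and the path respectively, (4) reads

$$\frac{q_k-1}{q_jq_k}+\frac{q_l-1}{q_jq_l}>\frac1{q_j},\qquad\qquad \frac{q_k-1}{q_jq_k}>\frac1{q_lq_j}.$$

Both are equivalent to $1/q_k+1/q_l<1$, which holds. Lemma 1 gives one additive game with a stationary point of suboptimality at least $c$ for every small $\lambda$. Extending these points shows that $G$ is unsafe. $\square$

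## A.5 PROOF OF THEOREM 3

*Proof.* **The game.** Let $m=N-1$ and $\delta=10^{-3}$. Call agents $2,\dots,N$ followers, and let $\varphi(a)$ be the fraction of followers that play $1$.

| State | Reward | Next state |
|---|---|---|
| $s_0$ | $\varphi(a)/2+3\delta\,\mathbf 1\{a^1=0\}$ | $s_1$ if $a^1=1$, otherwise $s_2$ |
| $s_1$ | $8\delta\,\varphi(a)$ | $s_2$ |
| $s_2$ | $0$ | $s_2$ |

Singletons decompose this game exactly. Every policy has $d(s_0)=1/3$, $d(s_1)\in[1/3,1/2]$ and $d(s_2)\in[7/6,4/3]$, so $M\le3/2$. Part (i) is Theorem 1 with $n=1$, $B=2$ and $J=N$.

**Dynamics on the star.** By symmetry, all followers have the same parameters at all times. Call $\theta(\cdot,1)-\theta(\cdot,0)$ a logit. At $s_0$, let $x$ be the logit of agent 1, and let $z_y$ be the followers' logit in context $y\in\{0,1\}$. Put

$$p_1=\frac1{1+e^{-x}},\qquad p_0=1-p_1,\qquad w_y=\frac1{1+e^{z_y}},\qquad D=\frac{V_\theta(s_1)}2-3\delta-\frac{w_1-w_0}2.$$

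Thus $w_y$ is a follower's error probability, and $D\in[-1,1]$ is agent 1's gain from action $1$ over action $0$. With $\tau=\eta/3$, equation (3) gives the updates

$$\begin{aligned}x^+&=x+\tau\big[2p_0p_1D+\lambda(1-2p_1)\big],\\ z_y^+&=z_y+\tau\Big[\frac{p_yw_y(1-w_y)}m-\frac\lambda2(1-2w_y)\Big].\end{aligned}\tag{14}$$

The bound $\eta\le1/\beta$ implies $\tau\le1/2$ and $\tau\lambda\le1/2$. Since $1-2w_y=\tanh(z_y/2)\le z_y/2$ for $z_y\ge0$, the logits $z_y$ stay nonnegative. The same holds for the followers' logits at $s_1$. By (3) and $d(s_1)\le1/2$, those logits increase by at most $6\tau\delta/m$ per step. Finally, $V_*(s_0)=1/2+4\delta$ gives

$$\mathrm{subopt}(\pi_\theta)\ge\tfrac13\big(p_0\delta+\tfrac12\min\{w_0,w_1\}\big).\tag{15}$$

**Case 1: $\lambda\ge1/(20m)$.** If $z_y\ge5$, then $w_y(1-w_y)<1/80\le m\lambda(1-2w_y)/2$, so $z_y$ decreases. A step raises $z_y$ by less than $1$, so $z_y\le6$ forever. By (15), the suboptimality always exceeds $1/2430$.

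**Case 2: $\lambda<1/(20m)$.** Let $T_*$ be the first time at which $z_1>1$, possibly infinite. We show by induction that for $t\le T_*$,

$$x\le0,\qquad z_1\le z_0,\qquad z_0\ge\min\{t\tau/(40m),\,3/2\}.\tag{16}$$

These hold at $t=0$. Suppose they hold at some $t<T_*$. Then $D\le-\delta/2$, by one of two arguments:

- If $t\tau\le60m$, the followers' logits at $s_1$ are at most $360\delta<1/2$. They play $1$ there with probability at most $5/8$, so $V_\theta(s_1)\le5\delta$. Also $w_1\ge w_0$, which gives the bound.
- If $t\tau>60m$, then $z_0\ge3/2$ and $z_1\le1$. Hence $w_0<1/5$ and $w_1>1/4$, so $D\le\delta-1/40\le-\delta/2$.

We now check the three inequalities at $t+1$. First, $x^+\le x+\tau\lambda|x|/2\le0$. Second, the update of $z_y$ in (14) is increasing in both $z_y$ and $p_y$, and $p_1\le p_0$, so $z_1^+\le z_0^+$. Third, if $z_0\le2$, then $w_0(1-w_0)>1/10$ and $p_0\ge1/2$, so $z_0$ gains at least $\tau/(40m)$. If $z_0>2$, then $z_0^+\ge3/2$. This proves (16).

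By (15), the suboptimality is at least $\delta/6$ up to time $T_*$. It remains to bound $T_*$ from below.

**A potential function.** Let $m\ge5/\delta$ and $\Psi=x+2\delta mz_1$. At any time $t<T_*$ with $z_1>1/2$, we have $1-2w_1>1/5$. Then (14) gives

$$\frac{\Psi^+-\Psi}\tau\le-\frac{\delta p_1}2+\lambda+\frac{\delta p_1}2-\frac{\delta m\lambda}5\le0.$$

Suppose $T_*<\infty$. Let $t_0$ be the smallest time such that $z_1>1/2$ throughout $[t_0,T_*]$. At $t_0$ we have $z_1\le3/4$ and $x\le0$, so $\Psi\le3\delta m/2$. The same bound holds at $T_*$, where $z_1>1$. Consequently

$$x_{T_*}\le-\delta m/2.\tag{17}$$

Before $T_*$, a step lowers $x$ by at most $2\tau p_1\le e^x\le1$. Hence $e^{-x^+}\le e^{-x}(1+2e^x)=e^{-x}+2$. With (17), this gives

$$T_*\ge\big(e^{\delta m/2}-1\big)/2.$$

Now suppose also that $\lambda\ge e^{-\delta m/4}$. By (14), $x$ does not decrease when $e^x\le\lambda/4$. Thus $x\ge\log(\lambda/4)-1$ up to time $T_*$. For large $m$ this contradicts (17), so $T_*=\infty$.

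Taking $c=10^{-4}$ proves (ii) in both cases. $\square$

## A.6 PROOF OF THEOREM 4

*Proof.* **(i)** Fix $s$ and write $Q(a)=\sum_kQ^k(a^{\mathcal C_k})$. Order each subteam topologically. For $i\in\mathcal C_k$, let $g_i(a)\ge0$ be the decrease in the maximum of $Q^k$ caused by fixing $a^i$, once the actions of the earlier members of $\mathcal C_k$ are fixed. These decreases telescope:

$$\max_{a'}Q(a')-Q(a)=\sum_ig_i(a).$$

The earlier members are parents of $i$, so $g_i$ depends only on $a^{\mathcal P^i_+}$. In every context, some action of $i$ makes $g_i$ zero.

Let $H_j$ be the sum of $g_i$ over $j$ and all its descendants. We prove $\mathbb EH_j\le\kappa_j$ in reverse topological order. By the induction hypothesis and (6),

$$\mathbb E[H_j-g_j]\le\sum_{k\in\mathrm{Ch}(j)}\mathbb EH_k\le\frac{\kappa_j}{2B_j}.\tag{18}$$

Fix a context $y$ of $j$, and choose $b$ with $g_j(y,b)=0$. The terms $g_i$ outside $H_j$ depend only on nondescendants of $j$. Their actions are independent of $a^j$ given $y$, so

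$$Q(y,b)-Q(y)=\mathbb E[H_j\mid y]-\mathbb E[H_j\mid y,b].$$

Since $H_j-g_j\ge0$ and $g_j(y,b)=0$, inequality (18) gives $p(y,b)\,\mathbb E[H_j\mid y,b]\le\kappa_j/(2B_j)$. Apply (7) with $\zeta=\kappa_j/(2B_j)$ and $u(y,b)=1/B_j$ to get

$$p(y,b)\,\mathbb E[H_j\mid y]\le\kappa_ju(y)\pi^j(b|s,y).$$

Dividing by $\pi^j(b|s,y)$ and summing over $y$ yields $\mathbb EH_j\le\kappa_j$.

Every agent is a source or a descendant of one. Hence $\max_aQ(a)-V\le\sum_{j\text{ a source}}\kappa_j$, and (8) completes the proof.

**(ii)** If $\omega_2/\omega_N<(q-1)^{N-2}$, then $\omega_j<(q-1)\omega_{j+1}$ for some $2\le j\le N-1$. On the line, $B_j=B_{j+1}=q^2$, so this is condition (4). $\square$
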